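# Shared pre-allocations in multi-stage General Lotto games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-stage General Lotto game of Chandan, Paarporn, Alizadeh and Marden, a player who relies on pre-allocated resources needs at least twice as many as one who relies on real-time resources. We ask how much mobility removes this factor of two. One player publicly stocks depots, each of which reaches some of the battlefields, and later dispatches the stock in secret. When she has no real-time resources and every depot reaches at most two battlefields, we show that a shared unit is worth exactly a fixed unit on *each* battlefield it reaches. An optimal dispatch comes from points of minimal weighted logarithmic energy on the sphere. For depots of arbitrary reach, we find the equilibrium payoff when her only resource is a stock at least as large as the opponent's budget. In matching a real-time budget at least as large as the opponent's, the factor two becomes $1+\delta/W$, where $W$ is the total value and $\delta$ measures the failure of a Hall condition. For a class of networks, we also solve the game with both resource types at all budgets.

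## I. Introduction

Resources that are committed early are often committed to a region rather than to a single task. A reserve unit may be stationed between two sectors, and a response team may cover a few neighboring facilities. An adversary can count what each station holds, and a station can never send more than that. Its final destination, however, can stay secret until the engagement.

Chandan, Paarporn, Alizadeh and Marden [1] compare two extreme kinds of resources in a General Lotto game. *Pre-allocated* resources are publicly fixed on battlefields. *Real-time* resources can go anywhere, and their budget binds only in expectation. Used in isolation, the first kind is at most half as effective as the second. This leaves a design question: how much freedom of movement does a pre-allocated resource need to recover the other half?

Specifically, we let player $A$ divide her pre-allocated resources among depots, each serving a given set of battlefields. Player $B$ sees the stocks, and the players then allocate simultaneously. Good Lotto strategies have uniform marginals, so the difficulty is to produce these marginals while respecting every depot's stock in every realization.

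**Our Contributions:** We show that if each depot reaches at most two battlefields, then all battlefields can simultaneously receive uniformly distributed fractions of *all* the stock within their reach. This holds for every network and every choice of stocks. Without real-time resources, it follows that sharing a unit is as good as duplicating it (Theorem III.1).

We then optimize the stocks, again without real-time resources. We obtain the equilibrium payoff for arbitrary depots when $A$ is not the weaker player, and at all budgets when depots reach at most two battlefields (Theorem III.2). In the first regime, the factor two of [1] is the worst case of an exact formula, and it disappears precisely under a Hall condition (Corollary III.1).

Under that condition we also treat both resource types together, with further assumptions on the network when $A$ is weaker (Theorem III.3). Finally, we determine when a sufficiently funded player should buy no real-time resources (Corollary IV.1).

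**Related works:** The closest works are [1] and its journal version [2], which build on the games with favoritism of Vu and Loiseau [3]. Pre-allocations cannot move in these models. Shojaeighadikolaei and Paarporn [4] route several resource types through a network, with a weakest-link objective and budgets that hold in expectation. Other restrictions that have been studied include allocation to a single contest [5], movement over time on a graph [6], and limited access to battlefields [7]. To our knowledge, public stocks with overlapping reach and hard constraints have not been analyzed in Lotto games. The theme that a little flexibility goes a long way is familiar from the work of Jordan and Graves [8] on manufacturing under random demand.

Generating uniform marginals by projecting a random point of a sphere is an idea of Gross and Wagner [9], extended to irregular polygons by Thomas [10]. Those constructions satisfy one budget constraint, as does the theory of joint mixability [11] applied to Blotto games in [12]. Our new step is a choice of projection directions that satisfies a whole network of constraints. The function we maximize was suggested by the valence-bond wave functions of Arovas, Auerbach and Haldane [13].

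## II. Problem formulation

Players $A$ and $B$ contest battlefields $\mathcal B=\{1,\dots,n\}$ with values $w_b>0$. We write $w(S)=\sum_{b\in S}w_b$ and $W=w(\mathcal B)$. A *depot* is identified with the nonempty set $D\subseteq\mathcal B$ that it reaches, and the family $\mathcal D$ of depots covers $\mathcal B$. Player $A$ holds $P>0$ pre-allocated and $R_A\ge0$ real-time resources. Player $B$ holds $R_B>0$ real-time resources. The quality parameter $q$ of [1] is absorbed into $R_B$.

– *Stage 1:* Player $A$ publicly selects stocks $s_D\ge0$ with $\sum_Ds_D=P$. The stock within reach of battlefield $b$ is
$$h_b:=\sum_{D\ni b}s_D .$$

– *Stage 2:* A *dispatch* is a vector $y$ with $y_b=\sum_{D\ni b}y_{D,b}$, where $y_{D,b}\ge0$ and $\sum_{b\in D}y_{D,b}\le s_D$. Let $Z(s)$ be the set of dispatches. Player $A$ chooses a distribution $F_A$ of pairs $(y,x_A)\in Z(s)\times\mathbb R^n_+$. Simultaneously, $B$ chooses a distribution $F_B$ of $x_B\in\mathbb R^n_+$. Each must satisfy $\mathbb E\sum_bx_{i,b}\le R_i$. With $X_b:=y_b+x_{A,b}$, the payoffs are
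$$u_A=\sum_bw_b\Pr(X_b>x_{B,b}),\qquad u_B=W-u_A .$$

Every Stage 2 subgame has an equilibrium (Lemma A.1), whose payoff to $A$ we denote by $\pi_A(s,R_A,R_B)$. Her payoff in the two-stage game is
$$\pi_A^*(P,R_A,R_B):=\sup_s\pi_A(s,R_A,R_B).$$
Whenever we evaluate this supremum, we exhibit stocks that attain it.

If all depots are singletons, we recover the game of [1]. With no stock and $R_A=M$, we have the classical General Lotto game [14], whose value is $W\ell(M)$ with
$$\ell(M)=\begin{cases}1-\dfrac{R_B}{2M},&M\ge R_B,\\[2mm] \dfrac{M}{2R_B},&M<R_B.\end{cases}$$

The *sharing graph* $G$ joins two distinct battlefields if some depot reaches both. Writing $N(I)$ for the set of neighbors of $I$, we define its *deficiency*
$$\delta:=\max\{w(I)-w(N(I)) : I\text{ independent in }G\}\in[0,W],\tag{1}$$
where $I=\emptyset$ is allowed. Thus $\delta=0$ is a weighted Hall condition.

A *fractional matching* assigns $m_e\ge0$ to the edges of $G$ so that $\sum_{e\ni b}m_e\le w_b$ for every $b$. The maximum of $\sum_em_e$ is $(W-\delta)/2$ (Appendix C), so $\delta$ can be computed by linear programming.

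## III. Main results

We begin with arbitrary stocks in depots that reach one or two battlefields. Write $s_{ab}$ for the stock of the depot $\{a,b\}$. Choose points $v_1,\dots,v_n$ on the unit sphere $\mathbb S^2\subset\mathbb R^3$ that maximize
$$\Phi(v):=\prod_{\{a,b\}:\,s_{ab}>0}|v_a-v_b|^{s_{ab}}.\tag{2}$$
For $\theta\in\mathbb S^2$, set
$$\xi_b(\theta):=\frac{1+\langle v_b,\theta\rangle}{2},\qquad y_b(\theta):=h_b\,\xi_b(\theta).\tag{3}$$

**Theorem III.1.** *Suppose every depot with positive stock reaches at most two battlefields.*

1. *For every $\theta\in\mathbb S^2$, the vector $y(\theta)$ is a dispatch. If $\theta$ is uniform on $\mathbb S^2$, then each $y_b(\theta)$ is uniform on $[0,h_b]$.*
2. *If $R_A=0$, this random dispatch is an equilibrium strategy, and*
$$\pi_A(s,0,R_B)=\max_{\lambda\ge0}\Big\{\sum_b\min(w_b,\lambda h_b)-\lambda R_B\Big\}.\tag{4}$$

The payoff (4) depends on the stocks only through $h$. It is therefore the payoff of the immobile pre-allocation $h$, in which *every shared unit is counted twice*. Moreover, the dispatch depends on neither the values $w$ nor the opponent's budget.

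On a bipartite network the dispatch is simple: every shared depot sends a common uniform fraction of its stock to one side and the rest to the other. The content of the theorem is that odd cycles cause no loss, however they overlap and whatever the stocks are. The proof is in Appendix B.

The next result optimizes the stocks.

**Theorem III.2.** *Let $R_A=0$.*

1. *If $P\ge R_B$, then for every family of depots,*
$$\pi_A^*(P,0,R_B)=W-\frac{(W+\delta)R_B}{2P}.\tag{5}$$
2. *If $P<R_B$ and every depot reaches at most two battlefields, then*
$$\pi_A^*(P,0,R_B)=(W-\delta)\Big(1-\frac{R_B}{2P}\Big)_+.\tag{6}$$

Optimal stocks come from a maximum fractional matching $m$. In case 1, player $A$ reserves stock in proportion to $m_e$ for each pair $e$, and to $w_b-\sum_{e\ni b}m_e$ for each single battlefield $b$. In case 2 she keeps only the pairs. For these stocks, the points $v_b$ can be written down explicitly (Appendix C).

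Thus a player with $P\ge R_B$ never needs a unit to have more than two possible destinations. A weaker player may. For example, let one depot reach $n\ge3$ battlefields of unit value. Sending a uniform fraction of the stock to a random battlefield guarantees $1-R_B/(nP)$, by Lemma A.2. This is positive at $P=R_B/2$, where (6) vanishes.

We can now compare the two resource types in isolation.

**Corollary III.1.** *For any family of depots and any $R_A\ge R_B$, the unique $P^{\rm eq}$ with $\pi_A^*(P^{\rm eq},0,R_B)=W\ell(R_A)$ satisfies*
$$\frac{P^{\rm eq}}{R_A}=1+\frac{\delta}{W}.$$

The ratio equals $2$, as in [1], exactly when no depot is shared. It equals $1$ exactly when the Hall condition holds. The table gives examples with equal battlefield values.

| Depots | $P^{\rm eq}/R_A$ |
|---|---|
| Single battlefields | $2$ |
| Edges of a star with $k$ leaves | $2k/(k+1)$ |
| Edges of a path, $n\ge3$ odd | $1+1/n$ |
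| Edges of a regular graph of positive degree | $1$ |
| Closed neighborhoods in a graph without isolated vertices | $1$ |

In the last row, units are stationed on battlefields and may move one step along a road network. Battlefields that are independent in $G$ are at road distance at least three. They therefore have distinct road neighbors, which gives $\delta=0$. With equal values, one step of mobility removes the entire factor of two in this regime.

Finally, we let $A$ hold both types of resources.

**Theorem III.3.** *Suppose $\delta=0$, and put $M=P+R_A$ and $K=M+\sqrt{MR_A}$.*

1. *If $M\ge R_B$, then $\pi^*_A(P,R_A,R_B)=W\ell(M)$.*
2. *Suppose $M<R_B$, every depot reaches at most two battlefields, and some maximum fractional matching has bipartite support. Then*
$$\pi_A^*(P,R_A,R_B)=W\cdot\begin{cases}\dfrac{M}{2R_B},&R_B\le K,\\[2mm]\dfrac{M(2K-R_B)}{2K^2},&K<R_B\le K+P,\\[2mm]\dfrac{R_A}{2(R_B-2P)},&R_B>K+P.\end{cases}\tag{7}$$

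For depots reaching at most two battlefields, the network assumptions hold, for instance, when values are equal and $G$ has a perfect matching. Shared stock is then as good as real-time resources up to $R_B=K$. Beyond $K+P$, the payoff is the second formula of [1, Theorem III.1] with $P$ doubled.

## IV. Optimal investment decisions

As in [1], suppose that $A$ buys her resources before play. Stock costs $c$ per unit, real-time resources cost $1$ per unit, and her monetary budget is $Q$. Let $\pi_A^{\rm opt}$ be the supremum of her equilibrium payoff subject to $cP+R_A\le Q$. With immobile pre-allocations she always buys some real-time resources, however small $c>0$ is [1, Corollary IV.1]. The Hall condition marks where this stops.

**Corollary IV.1.** *Let $0<c<1$ and $Q\ge R_B$. For every family of depots,*
$$\pi_A^{\rm opt}\ge W-\frac{R_B}{2Q}\big(c(W+\delta)-c^2\delta\big).\tag{8}$$
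*Buying only stock is optimal if and only if $\delta=0$, and in that case (8) is an equality.*

At the other extreme, $\delta=W$, the bound (8) is the optimal payoff found in [1]. We do not claim that it is tight in between.

## V. Conclusion

We measured the disadvantage of pre-allocated resources as a function of their mobility. Without real-time resources, stock shared by pairs of battlefields counts in full at both ends. For a player who is not outnumbered, the remaining disadvantage is exactly the deficiency of the sharing graph.

We have not determined the payoff of a weaker player whose depots reach three or more battlefields, or the payoff with both resource types on general networks. It would also be useful to sample an optimal dispatch efficiently for arbitrary stocks, since maximizing (2) is a nonconvex problem.

## Appendix

### A. Method to evaluate second-stage strategies

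The two lemmas here use standard minimax and multiplier arguments. Let $\Gamma(F_A):=\inf_{F_B}u_A(F_A,F_B)$ be the payoff that $F_A$ guarantees.

**Lemma A.1.** *Every Stage 2 subgame has an equilibrium, and $\pi_A(s,R_A,R_B)=\max_{F_A}\Gamma(F_A)$.*

*Proof.* Both strategy sets are convex, tight and weakly closed, hence weakly compact. The payoff $u_A$ is affine in each strategy and lower semicontinuous in $F_B$. Under these conditions, Fan's minimax theorem [15] gives $\min_{F_B}\sup_{F_A}u_A=\sup_{F_A}\Gamma(F_A)$.

The function $\Gamma$ is unchanged if ties are awarded to $A$. Indeed, $B$ can add $\varepsilon$ to every coordinate, and restore the budget by playing zero with probability $n\varepsilon/(R_B+n\varepsilon)$. With ties awarded to $A$, the payoff is upper semicontinuous in $F_A$. So $\Gamma$ is upper semicontinuous and attains its maximum. ∎

Call $(\lambda,z)\in\mathbb R_+\times[0,1]^n$ a *certificate* for $F_A$ if
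$$w_b\Pr(X_b>t)\ge w_bz_b-\lambda t\qquad\text{for all }b\text{ and all }t\ge0.\tag{9}$$

**Lemma A.2.** *The guarantee $\Gamma(F_A)$ is the maximum of $\sum_bw_bz_b-\lambda R_B$ over all certificates for $F_A$.*

*Proof.* Substituting $t=x_{B,b}$ in (9), taking expectations and summing shows that every certificate gives a lower bound.

Conversely, let $V(R)$ be the supremum of $B$'s payoff against $F_A$ with budget $R$. This function is concave and nondecreasing, so it has a supergradient $\lambda\ge0$ at $R_B>0$. Then
$$V(R_B)-\lambda R_B=\sup_{R\ge0}\{V(R)-\lambda R\}=\sum_b\sup_{t\ge0}\{w_b\Pr(X_b\le t)-\lambda t\}.$$
Put $z_b=\inf_{t\ge0}\{\Pr(X_b>t)+\lambda t/w_b\}\in[0,1]$. Then (9) holds, and the last sum equals $\sum_bw_b(1-z_b)$. The claim follows from $\Gamma(F_A)=W-V(R_B)$. ∎

Evaluating (9) at $t=h\ge0$, and integrating it over $t\ge h$, give respectively
$$X_b\le h\text{ almost surely}\ \Longrightarrow\ w_bz_b\le\lambda h,\tag{10}$$
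$$\lambda\,\mathbb E(X_b-h)_+\ge\frac{w_b}{2}\Big(z_b-\frac{\lambda h}{w_b}\Big)_+^2.\tag{11}$$
If $\lambda=0$, then (9) forces $z=0$ and both statements are trivial.

Let $M=P+R_A$ and $\bar z=\sum_bw_bz_b/W$. By (11) with $h=0$ and Jensen's inequality,
$$\lambda M\ge W\bar z^2/2.\tag{12}$$
Every guarantee is thus at most $W(\bar z-\bar z^2R_B/(2M))$ for some $\bar z\in[0,1]$. Maximizing over $\bar z$ gives
$$\pi_A^*(P,R_A,R_B)\le W\ell(P+R_A).\tag{13}$$

### B. Proof of Theorem III.1

Part 1 shows that the dispatch is feasible, and Part 2 shows that it is optimal.

– **Part 1:** By Archimedes' theorem, $\langle v_b,\theta\rangle$ is uniform on $[-1,1]$ when $\theta$ is uniform on $\mathbb S^2$. This gives the marginals.

Let $d_b=\sum_{a\ne b}s_{ab}$ be the shared stock within reach of $b$. The singleton depot at $b$, if present, sends the fraction $\xi_b$ of its stock. It remains to supply $d_b\xi_b$ from the shared depots.

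The supply–demand theorem [16] states that demands can be met if and only if the total demand of each set is at most the total supply adjacent to it. We must therefore prove, for every $S\subseteq\mathcal B$, that
$$\sum_{b\in S}d_b\,\xi_b(\theta)\le\sigma_{\rm in}+\sigma_{\rm cut}.\tag{14}$$
Here $\sigma_{\rm in}$ and $\sigma_{\rm cut}$ are the total stocks of the pairs having, respectively, both ends and exactly one end in $S$.

The idea is that if (14) failed, we could increase $\Phi$ by rotating the points of $S$ about $\theta$ and moving them slightly away from $\theta$.

By continuity, assume that $\theta\ne\pm v_b$ for all $b$. Stereographic projection from $\theta$ sends $v_b$ to a point $\zeta_b\in\mathbb C$, with
$$\xi_b=\frac{|\zeta_b|^2}{1+|\zeta_b|^2},\qquad |v_a-v_b|=\frac{2|\zeta_a-\zeta_b|}{\sqrt{(1+|\zeta_a|^2)(1+|\zeta_b|^2)}}.$$
All products over pairs below are restricted to $s_{ab}>0$. Up to a positive constant,
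$$\Phi=\prod_{\{a,b\}}|\zeta_a-\zeta_b|^{s_{ab}}\ \prod_b(1+|\zeta_b|^2)^{-d_b/2}.\tag{15}$$
The maximum of $\Phi$ is positive, so no factor vanishes.

Fix $0<\rho<1$, and define
$$H(\eta):=\prod_{b\in S,\ a\notin S}|\zeta_b-\eta\zeta_a|^{s_{ab}},\qquad\eta\in\mathbb C.$$
The function $\log H$ is subharmonic, and the point $1$ lies inside the circle $|\eta|=1/\rho$. By the maximum principle, some $\eta$ on this circle satisfies $H(\eta)\ge H(1)>0$.

Replace $\zeta_b$ by $\zeta_b/\eta$ for every $b\in S$, leaving the other points fixed. The factors in (15) change as follows.

- The pairs inside $S$ contribute the multiplier $\rho^{\sigma_{\rm in}}$.
- The pairs with one end in $S$ contribute $\rho^{\sigma_{\rm cut}}H(\eta)/H(1)\ge\rho^{\sigma_{\rm cut}}$.
- Each $b\in S$ contributes $\big(1+(\rho^2-1)\xi_b\big)^{-d_b/2}$.

Since $\Phi$ cannot increase,
$$f(\rho):=(\sigma_{\rm in}+\sigma_{\rm cut})\log\rho-\sum_{b\in S}\frac{d_b}{2}\log\big(1+(\rho^2-1)\xi_b\big)\le0$$
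for all $\rho\in(0,1)$. As $f(1)=0$, we get $f'(1)\ge0$, which is (14).

– **Part 2:** When $R_A=0$, every strategy has $X_b\le h_b$. By (10), each certificate satisfies $w_bz_b\le\min(w_b,\lambda h_b)$. Lemma A.2 then bounds the payoff from above by (4).

Conversely, let $X_b$ be uniform on $[0,h_b]$. Fix $\lambda\ge0$ and set $w_bz_b=\min(w_b,\lambda h_b)$. If $h_b>0$, then
$$w_b\Pr(X_b>t)\ge w_bz_b(1-t/h_b)_+\ge w_bz_b-\lambda t.$$
If $h_b=0$, then $z_b=0$ and (9) is immediate. So $(\lambda,z)$ is a certificate for every $\lambda$, and the dispatch guarantees (4). ∎

**Remark.** Inequality (14) also has a geometric consequence. With unit stocks on all pairs of $n\ge3$ battlefields, the $v_b$ are the classical points of minimal logarithmic energy. Taking $S=\{a,b\}$ and maximizing over $\theta$ gives $|v_a+v_b|\le2(n-2)/(n-1)$. Equivalently,
$$|v_a-v_b|\ge\frac{2\sqrt{2n-3}}{n-1}.$$
Equality holds for $n=3$. This improves Dragnev's separation bound $2/\sqrt{n-1}$ [17], the best explicit one we know of, by a factor tending to $\sqrt2$.

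### C. Proofs of Theorem III.2 and Corollary III.1

Let $\nu$ be the maximum size of a fractional matching. By linear programming duality, $\nu$ is the minimum of $\sum_bw_bg_b$ over $g\ge0$ with $g_a+g_b\ge1$ on every edge. This program has an optimal solution with entries in $\{0,\frac12,1\}$ [18]. Its zero set $I$ is independent and $g=1$ on $N(I)$, so $2\nu\ge W-\delta$.

Conversely, for any independent $I$, the vector equal to $0$ on $I$, to $1$ on $N(I)$ and to $\frac12$ elsewhere is feasible. Hence
$$2\nu=W-\delta.$$
Fix a maximum fractional matching $m$. Put $r_b=w_b-\sum_{e\ni b}m_e$, so that $\sum_br_b=\delta$, and let $\beta=R_B/P$.

To *reserve* stock for an edge or a battlefield means to place it in a depot containing that edge or battlefield, and to use it only there. Theorem III.1 applies to reserved stocks, because any dispatch of them is also a dispatch of the actual depots.

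**Case 1 ($\beta\le1$):** Let $\kappa=2P/(W+\delta)$. Reserve $\kappa m_e$ for each edge and $\kappa r_b$ for each battlefield. The total is $\kappa(\nu+\delta)=P$. By Theorem III.1, player $A$ can make every $X_b$ uniform on $[0,\kappa w_b]$. The certificate $\lambda=1/\kappa$, $z\equiv1$ shows that this guarantees $W-R_B/\kappa$, which is (5).

For the upper bound, take any stocks, any strategy and any certificate. Let $I$ attain (1), and put $J=\mathcal B\setminus(I\cup N(I))$. A depot that meets $I$ contains exactly one member of $I$ and no member of $J$. Therefore
$$P\ge\sum_{b\in I}h_b+\sum_{b\in J}\mathbb EX_b.$$
By (10) and (11),
$$\lambda P\ge\sum_{b\in I}w_bz_b+\frac12\sum_{b\in J}w_bz_b^2.$$
It follows that
$$\sum_bw_bz_b-\lambda R_B\le\sum_{b\in I}w_b(1-\beta)z_b+\sum_{b\in N(I)}w_bz_b+\sum_{b\in J}w_b\Big(z_b-\frac\beta2z_b^2\Big).$$
Since $\beta\le1$, every term is nondecreasing in $z_b\in[0,1]$. At $z\equiv1$ the right side equals
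$$W-\beta\big(w(I)+w(J)/2\big)=W-\beta(W+\delta)/2.$$

**Case 2 ($\beta>1$, reach at most two):** The claimed payoff is $(2-\beta)_+\nu$. If this is positive, stock each edge with $Pm_e/\nu$. Taking $\lambda=\nu/P$ in (4) gives at least $(2-\beta)\nu$. Otherwise the lower bound is trivial.

For the upper bound, let $g$ be the half-integral optimum above, and set $\gamma_b=(2-\beta)_+g_b\in[0,1]$. Every depot satisfies $\sum_{b\in D}(1-\gamma_b)\le\beta$. For singletons this follows from $\beta>1$, and for pairs from $g_a+g_b\ge1$. So, for all stocks and all $\lambda\ge0$,
$$\sum_b\min(w_b,\lambda h_b)\le\sum_b\gamma_bw_b+\lambda\sum_b(1-\gamma_b)h_b\le(2-\beta)_+\nu+\lambda R_B.$$
Now apply (4). ∎

*Proof of Corollary III.1.* By (13), any $P<R_B$ yields less than $W/2\le W\ell(R_A)$. For $P\ge R_B$, the payoff (5) is strictly increasing, and it equals $W\ell(R_A)$ at $P=(1+\delta/W)R_A$. ∎

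**Explicit directions.** Take $m$ to be an extreme point of the set of fractional matchings. The incidence vectors of its support are then linearly independent. Each component of the support is therefore a tree or contains exactly one cycle, which is odd. The factors of (2) that lie on no cycle are maximized by making their endpoints antipodal.

On an odd cycle, write $|v_a-v_b|=2\cos(\varphi_e/2)$, where $\varphi_e$ is the angle between $v_a$ and $-v_b$. Alternating signs around the cycle produces a path from a point to its antipode, so $\sum_e\varphi_e\ge\pi$. Let $s_e$ be the stock reserved for $e$. Under this constraint, the concave function $\sum_es_e\log\cos(\varphi_e/2)$ is maximized at
$$\varphi_e=2\arctan(\tau/s_e),$$
where $\tau>0$ is determined by $\sum_e\varphi_e=\pi$. Successive steps of angle $\pi-\varphi_e$ along a great circle realize these values. On the cycle itself, this is the circumscribed-polygon construction of [9], [10].

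### D. Proof of Theorem III.3

Scale the values so that $W=1$. Since $\delta=0$, a maximum fractional matching satisfies $\sum_{e\ni b}m_e=w_b$ for all $b$, and $\sum_em_e=\frac12$. For the lower bounds, $A$ reserves $2Pm_e$ for each edge.

**Case 1 ($M\ge R_B$):** Theorem III.1 supplies the dispatch $2Pw_b\xi_b$. Add the real-time allocation $2R_Aw_b\xi_b$, whose expected total is $R_A$. Then $X_b$ is uniform on $[0,2Mw_b]$, which guarantees $1-R_B/(2M)$. This matches (13).

**Case 2 ($M<R_B$):** We first prove that
$$\pi_A^*=\max_{\lambda\ge0}\{\psi(\lambda)-\lambda R_B\},\qquad\psi(\lambda):=\min\big\{1,\ \sqrt{2\lambda M},\ 2\lambda P+\sqrt{2\lambda R_A}\big\}.\tag{16}$$

*Upper bound.* Take any stocks, strategy and certificate. We have $x_{A,b}\ge(X_b-h_b)_+$ and $\sum_bh_b\le2P$. Hence (11) and Jensen's inequality give
$$\lambda R_A\ge\tfrac12(\bar z-2\lambda P)_+^2.$$
Together with (12) and $\bar z\le1$, this shows that $\bar z\le\psi(\lambda)$.

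*Lower bound.* Choose $m$ with bipartite support. Fix $\lambda>0$, put $z=\psi(\lambda)$, and let $U$ be uniform on $[0,1]$. Set $X_b=w_b(z-U)_+/\lambda$ on one side of the bipartition and $X_b=w_b(z-1+U)_+/\lambda$ on the other. Then (9) holds with every $z_b=z$. It remains to check that $A$ can afford these allocations.

Make edge $e$ responsible for the fraction $m_e/w_b$ of $X_b$ at each of its ends. Its total load is $m_eT/\lambda$, where
$$T=(z-U)_++(z-1+U)_+=\max\{z-U,\ z-1+U,\ 2z-1,\ 0\}.$$
Any load above the stock $2Pm_e$ is covered by real-time resources. With $t=2\lambda P$, their expected total is $\mathbb E(T-t)_+/(2\lambda)$. There are two possibilities.

- If $t\le(2z-1)_+$, then $T\ge t$ always, and $\mathbb E(T-t)_+=z^2-t$.
- Otherwise, $(T-t)_+=\max\{z-t-U,\ z-t-1+U,\ 0\}$. The first two entries are never both positive, so $\mathbb E(T-t)_+=(z-t)_+^2$.

By the definition of $\psi$, both expressions are at most $2\lambda R_A$. This proves (16), the case $\lambda=0$ being trivial.

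*Evaluation.* The function $\psi$ is concave. Put $\lambda_1=M/(2K^2)$ and $\lambda_2=1/(2M)$. Then $\psi$ equals $2\lambda P+\sqrt{2\lambda R_A}$ on $[0,\lambda_1]$, equals $\sqrt{2\lambda M}$ on $[\lambda_1,\lambda_2]$, and equals $1$ afterwards. The first expression has slope $K+P$ at $\lambda_1$. The slope of the second falls from $K$ to $M$ on its interval.

The maximum in (16) is therefore attained on the middle piece if $M<R_B\le K$, at $\lambda_1$ if $K<R_B\le K+P$, and on the first piece if $R_B>K+P$. The respective maximizers are
$$\frac{M}{2R_B^2},\qquad\frac{M}{2K^2},\qquad\frac{R_A}{2(R_B-2P)^2}.$$
Substituting them gives (7). ∎

### E. Proof of Corollary IV.1

Take $m$ and $r$ as in Appendix C, and let $\kappa>0$. Reserve $\kappa m_e$ for each edge and $(1-c)\kappa r_b$ for each battlefield. By Theorem III.1, the edges can deliver $\kappa(w_b-r_b)\xi_b$ to $b$, with each $\xi_b$ uniform on $[0,1]$.

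Complete this to $X_b=\kappa w_b\xi_b$, using the stock reserved for $b$ first. The real-time requirement at $b$ is $\kappa r_b(\xi_b-1+c)_+$, whose mean is $\kappa r_bc^2/2$. The total monetary cost is
$$\kappa\Big(c\nu+c(1-c)\delta+\frac{c^2\delta}{2}\Big)=\frac\kappa2\big(c(W+\delta)-c^2\delta\big).$$
Choose $\kappa$ to make this equal to $Q$. The guarantee $W-R_B/\kappa$ is then (8).

Since $Q/c\ge R_B$, Theorem III.2 shows that the best payoff from stock alone is $W-c(W+\delta)R_B/(2Q)$. If $\delta>0$, this is strictly below (8).

If $\delta=0$, it equals $W\ell(Q/c)$. Every feasible investment has $P+R_A\le Q/c$, so by (13) none does better. ∎
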